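# On the sharp threshold for scalability of the Whittle index policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for learning the Whittle index policy depend on the span and the Lipschitz constant of its differential value function. These are properties of the joint $n$-arm system, whereas models are specified one arm at a time. In this paper, we determine how fast the individual arms must mix for these quantities to scale well with $n$. Suppose that any two transition laws of an arm are within total variation distance $\gamma$, and that a fixed fraction of the arms is activated. We show that the worst-case span is $\Theta(n)$ for $\gamma<1/2$, $\Theta(n^2)$ for $\gamma=1/2$, and $e^{\Theta(n)}$ for $\gamma>1/2$. We obtain matching bounds for every budget and throughout the critical window, and we derive two consequences. First, below the threshold, the Whittle index policy is within $O(\sqrt n)$ of optimal for arbitrary heterogeneous arms, with no attractor assumption. At the threshold, it can lose $\Theta(n)$. Second, Thompson sampling with Whittle indices has regret polynomial in $n$ up to and including the threshold. Above it, one uninformed decision can cause regret $\Omega(nT)$ for exponentially long, even when the Whittle index policy is exponentially close to optimal.

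## I. Introduction

Many scheduling problems in communication, maintenance and health care involve a large number of Markov processes that share a limited resource. They are commonly modeled as restless bandits (RBs), in which $m$ out of $n$ arms are activated at each time [1]. Exact optimization is intractable [2], and the standard heuristic is the Whittle index policy.

When the dynamics are unknown, the indices have to be learned. Akbarzadeh and Mahajan [3] adapted the Thompson sampling algorithm of [4] to this task. They bounded the regret of the resulting algorithm, RB-TSDE, by $\tilde O(n^2\sqrt T/(1-\lambda^*))$, where $\lambda^*$ bounds the ergodicity coefficient of the joint chain under the Whittle index policy. They also gave a better bound under the assumption that the differential value function of this policy is Lipschitz, which they verified for a class of models in which the policy is optimal.

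The constants in these bounds may themselves depend on $n$. Suppose that every arm has a distinguished state which is reached from each state-action pair with probability at least $p$. It is stated in [3] that the joint ergodicity coefficient is then at most $1-p$. However, the correct bound is $1-p^n$, and it is attained (Remark 3). This raises the following question: *how much mixing of the individual arms makes the Whittle index policy scalable?*

The existing literature does not answer it. For the *optimal* policy, any uniform amount of single-arm mixing gives a span of order $n$ (see [5], and [6] for the fluid model). The argument lets one system copy the actions of another, which an index policy cannot do. Recent sample complexity bounds [7] avoid the differential value function by using other policies, for which Lyapunov functions are available.

For the Whittle index policy, the general asymptotic optimality results assume finitely many types of arms and a global attractor for the mean-field dynamics [8]–[10]. The attractor property is hard to check and can fail because of cycles [8], [10]. Slowly mixing arms are also known to cause poor finite-horizon performance [11]. The general $O(\sqrt n)$ guarantees that need no attractor [6], [12], or that allow fully heterogeneous arms [13], [14], concern different policies.

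We show that the question has a sharp answer, summarized in Table I. In the setting above, RB-TSDE has scalable regret for all models if and only if $p\ge 1/2$.

**Table I.** Worst-case behavior of the Whittle index policy for a fixed single-arm contraction factor $\gamma$ and a fixed ratio $m/n\in(0,1)$.

| | $\gamma<1/2$ | $\gamma=1/2$ | $1/2<\gamma<1$ |
|---|---|---|---|
| Lipschitz constant | $\Theta(1)$ | $\Theta(n)$ | $e^{\Theta(n)}$ |
| Span | $\Theta(n)$ | $\Theta(n^2)$ | $e^{\Theta(n)}$ |
| Gap to Whittle's relaxation | $\Theta(\sqrt n)$ | $\Theta(n)$ | $\Theta(n)$ |
| Regret of RB-TSDE | $\tilde O(n^{1.5}\sqrt T)$ | $\tilde O(n^{2.5}\sqrt T)$ | $\Omega(nT)$ until $T=e^{\Omega(n)}$ |

The threshold arises because changing the state of one arm can change the action of at most one other arm. Our upper bounds combine this observation with coupling in the Hamming metric, as in [15], and with a refinement of the variance bound for contracting chains [16]. For the lower bounds, we construct indexable arms that attain the worst-case growth of perturbations. Above the threshold, their mean-field dynamics have both a stable fixed point and a stable cycle of period two. Cycles of period two were observed numerically in [10].

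The model and a summary of the results are in Sec. II, and the precise statements are in Sec. III. We prove the upper bounds in Sec. IV and the lower bounds in Sec. V, with the longer calculations in the Appendix. Sec. VI discusses the scope of the results and Sec. VII concludes.

*Notation.* Superscripts index arms, subscripts index time, and bold letters denote joint quantities. We write $x^+=\max\{x,0\}$, $\operatorname{span}(f)=\max f-\min f$, and $\operatorname{clip}(x,y)=\max\{-y,\min\{x,y\}\}$. The total variation distance is $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the number $\gamma_0$ in Assumption 1.

## II. Model, Problem Formulation and Results

### A. Restless bandits

Arm $i\in\{1,\dots,n\}$ has a finite state space, a transition law $P^i(\cdot|s,a)$ and a reward $r^i(s,a)\in[0,1]$, where $a=1$ is the active action and $a=0$ is the passive one. Exactly $m$ arms are active at each time, with $1\le m<n$. Given the actions, the arms move independently, and the reward is $\boldsymbol r(\boldsymbol s,\boldsymbol a)=\sum_i r^i(s^i,a^i)$. We set
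$$k=\min\{m,n-m\}.$$

**Assumption 1.** There are $0<\delta\le\gamma\le\gamma_0<1$ such that, for all $i,s,s',a,a'$,
$$\mathrm{TV}\big(P^i(\cdot|s,a),P^i(\cdot|s',a')\big)\le\gamma,\qquad \mathrm{TV}\big(P^i(\cdot|s,0),P^i(\cdot|s,1)\big)\le\delta .$$

The number $\gamma$ is the single-arm version of the contraction factor of [3], and $\delta$ measures the effect of an action. One may always take $\delta=\gamma$, as in Table I.

### B. Whittle index policy

For an activation price $\lambda\in\mathbb R$, the optimality equation of arm $i$ is
$$g^i_\lambda+h^i_\lambda(s)=\max_a Q^i_\lambda(s,a),\qquad Q^i_\lambda(s,a)=r^i(s,a)-\lambda a+\sum_{x}P^i(x|s,a)h^i_\lambda(x).$$
Its Bellman operator is a $\gamma$-contraction in the span seminorm [17, Sec. 6.6]. Hence a solution exists, and it is unique up to adding a constant to $h^i_\lambda$.

Let $\Delta^i_\lambda(s)=Q^i_\lambda(s,1)-Q^i_\lambda(s,0)$. The arm is *indexable* if the set $\{s:\Delta^i_\lambda(s)\le0\}$ is nondecreasing in $\lambda$. Its *Whittle index* is then $w^i(s)=\min\{\lambda:\Delta^i_\lambda(s)\le0\}$.

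**Assumption 2.** Every arm is indexable.

The Whittle index policy $\boldsymbol\mu$ activates the $m$ arms with the largest current indices, breaking ties in favor of smaller labels. We will see that the resulting chain $\boldsymbol P$ has a unique stationary distribution $\boldsymbol\xi$. Its average reward $J$ and differential value function $\boldsymbol V$ satisfy
$$J+\boldsymbol V(\boldsymbol s)=\boldsymbol r(\boldsymbol s,\boldsymbol\mu(\boldsymbol s))+[\boldsymbol P\boldsymbol V](\boldsymbol s).\tag{1}$$
Let $L$ be the Lipschitz constant of $\boldsymbol V$ in the Hamming metric.

Finally, let $U_\lambda=\lambda m+\sum_i g^i_\lambda$ and $U=\inf_\lambda U_\lambda$. The number $U$ is the value of Whittle's relaxation, and it bounds the average reward of every policy.

### C. The learning problem

As in [3], the rewards are known and the transition laws are drawn from a prior that is independent across arms. The regret of a policy $\boldsymbol\pi$ is
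$$\mathcal R(T;\boldsymbol\pi)=\mathbb E\Big[TJ-\sum_{t=1}^T\boldsymbol r(\boldsymbol S_t,\boldsymbol A_t)\Big],$$
where $J$ refers to the Whittle index policy of the true model.

At the start of each episode, RB-TSDE draws a model from the posterior, and it then follows the Whittle index policy of that model. An episode ends when it is longer than the previous one, or when the visit count of some state-action pair of some arm has more than doubled.

More generally, we call a learner *index-based* if each of its decisions is that of the Whittle index policy of some model in the support of the prior.

### D. The main results

Define
$$\kappa=\gamma+\delta,\qquad \tau=\frac1{\max\{1-\kappa,\ 1/k\}},\qquad \Gamma(c)=\tau\,e^{ck(\kappa-1)^+}.$$

**Main Result.** *Over all RBs that satisfy Assumptions 1 and 2, and up to constant factors,*
$$\sup L\asymp\tau e^{\Theta(k(\kappa-1)^+)},\qquad \sup\operatorname{span}(\boldsymbol V)\asymp n+k\tau e^{\Theta(k(\kappa-1)^+)},\qquad \sup\,(U-J)\asymp\sqrt{k\tau}.$$
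*For fixed $\gamma$ and $\delta$, RB-TSDE has an $\tilde O(\sqrt T)$ regret bound that is polynomial in the number and size of the arms if and only if $\kappa\le1$.*

## III. Bounds for the Whittle Index Policy

### A. Differential value function and average reward

**Theorem 1.** *Under Assumptions 1 and 2,*
$$L\le C\,\Gamma(C),\qquad \operatorname{span}(\boldsymbol V)\le C\big(n+k\,\Gamma(C)\big),\qquad U-J\le C\sqrt{k\tau}.$$
*If $\kappa\le1$, then Assumption 2 follows from Assumption 1.*

See Sec. IV-C for the proof.

**Theorem 2.** *For all $n,m,\gamma,\delta$ as above, each of the inequalities*
$$L\ge c\,\Gamma(c),\qquad \operatorname{span}(\boldsymbol V)\ge c\big(n+k\,\Gamma(c)\big),\qquad U-J\ge c\sqrt{k\tau}$$
*holds for some RB that satisfies Assumptions 1 and 2 and has at most five states per arm.*

See Sec. V-C for the proof.

**Remark 1.** Theorem 1 allows all arms to be different and does not involve the sizes of their state spaces. For $\kappa<1$, it gives $L\le C/(1-\kappa)$ and $U-J\le C\sqrt{k/(1-\kappa)}$ under a condition that can be read off the transition matrices. The constants in both theorems are uniform near $\kappa=1$, so the critical window has width $1/k$.

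### B. Regret bounds

**Theorem 3.** *Suppose that every model in the support of the prior satisfies Assumptions 1 and 2 and has at most $\mathsf S$ states per arm. Then, for $T\ge2$,*
$$\mathcal R(T;\text{RB-TSDE})\le C\Big[\big(n+k\Gamma(C)\big)\sqrt{n\mathsf S}+n\mathsf S\,\Gamma(C)\Big]\sqrt{T\log(\mathsf ST)}.$$

See Sec. IV-C for the proof.

**Theorem 4.** *Fix $\gamma$ and $\delta$ with $\kappa>1$. There are $c,C>0$, depending on $\gamma$ and $\delta$, with the following property. Whenever $k\ge C$, there are an initial state and a product prior, supported on RBs that satisfy Assumptions 1 and 2 and have at most six states per arm, such that:*

1. *$U-J\le e^{-ck}$ for every model in the support;*
2. *the Whittle index policy of the true model has regret at most $Ck$ for all $T\le e^{ck}$;*
3. *every index-based learner, including RB-TSDE, has regret at least $ckT$ for all $C\le T\le e^{ck}$.*

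*Each arm can be chosen to have a state that is reached from every state-action pair with probability at least $1-\gamma$.*

See Sec. V-C for the proof.

**Remark 2.** In Theorem 4, the unknown parameters matter only at time 1. From time 2 on, the learner follows exactly the Whittle index policy of the true model. Its regret is due entirely to the time this policy needs to forget one decision. Taking $T=\lfloor e^{ck}\rfloor$ and $n=2k$ rules out every bound of the form $\operatorname{poly}(n)\,T^{1-\eta}$ with $\eta>0$.

## IV. Analysis of the Upper Bounds

### A. Single-arm bounds and reward decomposition

**Lemma 1.** *Under Assumption 1, each arm satisfies*
$$\operatorname{span}(h_\lambda)\le\frac1{1-\gamma},\qquad |\Delta_\lambda(s)+\lambda|\le\frac1{1-\gamma},$$
*and $\lambda\mapsto\Delta_\lambda(s)+\lambda$ is $\frac{\delta}{1-\gamma}$-Lipschitz. In particular, the arm is indexable if $\kappa\le1$.*

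*Proof.* The Bellman operator $\mathcal T_\lambda$ satisfies $\operatorname{span}(\mathcal T_\lambda0)\le1$ and $\operatorname{span}(\mathcal T_\lambda h-\mathcal T_{\lambda'}h)\le|\lambda-\lambda'|$. By contraction, $\operatorname{span}(h_\lambda)\le1/(1-\gamma)$ and $\operatorname{span}(h_\lambda-h_{\lambda'})\le|\lambda-\lambda'|/(1-\gamma)$.

The claims on $\Delta_\lambda$ follow because changing the action changes the expectation of any $h$ by at most $\delta\operatorname{span}(h)$, and $1+\delta/(1-\gamma)\le1/(1-\gamma)$. If $\kappa\le1$, then $\delta/(1-\gamma)\le1$, so $\Delta_\lambda(s)$ is nonincreasing in $\lambda$. ∎

The last assertion is an average-reward analogue of [18, Prop. 2].

We use the standard Lagrangian decomposition of the reward (compare the rotated cost in [6]). Define the *loss*
$$\ell_\lambda(\boldsymbol s,\boldsymbol a)=\sum_i\Big[\max_{a}Q^i_\lambda(s^i,a)-Q^i_\lambda(s^i,a^i)\Big]\ge0 .$$
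Summing the optimality equations over arms and times gives, for every feasible policy,
$$\Big|\,\mathbb E\sum_{t=1}^T(\boldsymbol r+\ell_\lambda)(\boldsymbol S_t,\boldsymbol A_t)-TU_\lambda\Big|\le\frac n{1-\gamma}.\tag{2}$$
In particular, $U_\lambda-J=\mathbb E_{\boldsymbol\xi}[\ell_\lambda]$.

### B. Coupling two copies of the system

Order all pairs $(i,s)$ by decreasing index, then by label, and then arbitrarily. The policy $\boldsymbol\mu$ activates the first $m$ arms in this order.

Run two copies of the system under $\boldsymbol\mu$. Couple the two transitions of each arm maximally, and independently across arms. Let $D_t$ be the Hamming distance between the copies.

**Lemma 2.** *Given two states at distance $d$, the next distance is stochastically dominated by the sum of independent $\operatorname{Bin}(d,\gamma)$ and $\operatorname{Bin}(\min\{d,k\},\delta)$ variables. In particular, $\mathbb E D_t\le\kappa^tD_0$.*

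*Proof.* Let $v$ and $v'$ be the numbers of active arms, in the two copies, among the $d$ arms whose states differ. Both lie in $[(d-n+m)^+,\min\{d,m\}]$, so $|v-v'|\le\min\{d,k\}$.

The other arms are ranked in the same way in both copies, which activate the first $m-v$ and the first $m-v'$ of them. Thus exactly $|v-v'|$ of these arms receive different actions. Each of them separates with probability at most $\delta$, and the rest move together. Each of the $d$ differing arms remains different with probability at most $\gamma$. ∎

The bound $\kappa^t$ is not summable for $\kappa\ge1$. The next lemma covers all $\kappa$ by using the fluctuations of $D_t$.

**Lemma 3.** *If $D_0=d$, then $\sum_{t\ge0}\mathbb ED_t\le 2d/(1-\gamma)+C\,\Gamma(C)\min\{d,2k\}$.*

See Appendix A for the proof. In particular, the copies coalesce almost surely, so $\boldsymbol\xi$ is unique and the chain converges to it.

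For an initial segment $\mathcal U$ of the order, let $N(\boldsymbol s)=|\{i:(i,s^i)\in\mathcal U\}|$.

**Lemma 4.** *If $\kappa<1$ and $|\mathbb E_{\boldsymbol\xi}N-m|\le\frac12$, then*
$$\operatorname{Var}_{\boldsymbol\xi}(N)\le\frac{4k+1}{(1-\gamma)(1-\kappa)}.$$

See Appendix B for the proof. Contraction alone, as in [16], gives a bound of this form with $n$ in place of $k$.

### C. Obtaining the final bounds

*Proof of Theorem 1.* The indexability claim is in Lemma 1. By the proof of Lemma 2, the rewards of the two copies differ by at most $2D_t$. Hence $|\boldsymbol V(\boldsymbol s)-\boldsymbol V(\boldsymbol s')|\le2\sum_t\mathbb ED_t$, and Lemma 3 gives the first two bounds.

For the third bound, add pairs to $\mathcal U$ one at a time. Then $\mathbb E_{\boldsymbol\xi}N$ increases from $0$ to $n$ in steps of at most one, so some nonempty $\mathcal U$ has $|\mathbb E_{\boldsymbol\xi}N-m|\le\frac12$. Let $\lambda$ be the index of its last pair.

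By indexability and continuity, $\Delta^i_\lambda(s)\ge0$ on $\mathcal U$ and $\Delta^i_\lambda(s)\le0$ outside it. Since $\Delta_\lambda$ vanishes at the last pair, Lemma 1 gives $|\lambda|\le1/(1-\gamma)$, and therefore $|\Delta^i_\lambda|\le2/(1-\gamma)$ everywhere.

The active arms and the arms counted by $N$ form nested sets, so at most $|N-m|$ arms contribute to $\ell_\lambda$. It follows that
$$U-J\le\mathbb E_{\boldsymbol\xi}[\ell_\lambda]\le\frac2{1-\gamma}\,\mathbb E_{\boldsymbol\xi}|N-m|.$$
Since $|N-m|\le\min\{N+m,\ (n-N)+(n-m)\}$, the last expectation is at most $2k+\frac12$. If $\kappa<1$, it is also at most $\frac12+\operatorname{Var}_{\boldsymbol\xi}(N)^{1/2}$. Lemma 4 completes the proof. ∎

*Proof of Theorem 3.* We insert Theorem 1 into the regret decomposition of [3], [4]. Let $K_T$ be the number of episodes up to time $T$ and let $T_j$ be their lengths. The subscript $j$ refers to the model sampled in the current episode, and $\star$ to the true model. By (1),
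$$\mathcal R(T)=\mathbb E\Big[TJ_\star-\sum_jT_jJ_j\Big]+\mathbb E\sum_t\big[\boldsymbol V_j(\boldsymbol S_{t+1})-\boldsymbol V_j(\boldsymbol S_t)\big]+\mathbb E\sum_t\big[(\boldsymbol P_j-\boldsymbol P_\star)\boldsymbol V_j\big](\boldsymbol S_t,\boldsymbol A_t).$$

We use two facts from [3, Appendix] and [4], which depend only on the sampling and stopping rules and on $0\le J\le n$. They are that $K_T\le C\sqrt{n\mathsf ST\log T}$, and that the first term is at most $n\,\mathbb EK_T$. The second term telescopes within episodes, so it is at most $C(n+k\Gamma(C))\,\mathbb EK_T$.

Coupling arm by arm bounds the third term by
$$C\,\Gamma(C)\sum_i\mathbb E\sum_t\mathrm{TV}\big(P^i_j(\cdot|S^i_t,A^i_t),P^i_\star(\cdot|S^i_t,A^i_t)\big).$$
Fix $i$. The empirical law of $v$ samples on $\mathsf S$ points has $\ell_1$ error above $x$ with probability at most $2^{\mathsf S}e^{-vx^2/2}$ [19]. By a union bound, except with probability $T^{-2}$, every row of $P^i_\star$ is within $C\sqrt{\mathsf S\log(\mathsf ST)/\max\{1,v\}}$ of its empirical estimate at all times up to $T$, where $v$ is its visit count.

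At the start of an episode, the sampled and true models have the same conditional law. So the episodes in which either model violates this bound contribute at most $2$ in expectation. Counts at most double within an episode, and the counts $v_t$ of the visited pairs satisfy $\sum_t\max\{1,v_t\}^{-1/2}\le3\sqrt{2\mathsf ST}$. Hence the sum for arm $i$ is at most $C\mathsf S\sqrt{T\log(\mathsf ST)}$. Adding the three terms gives the result. ∎

## V. Examples Attaining the Bounds

All indices in our examples lie in $[0,1]$, and it suffices to construct them for $n=2k$ and $m=k$. For general $(n,m)$, add $n-2k$ single-state arms with passive reward $0$:

- If $m=k$, give them active reward $0$ and the largest labels. They are never active.
- If $m=n-k$, give them active reward $1$ and the smallest labels. They are always active.

This changes neither $\boldsymbol V$ nor the regret. It also preserves $U-J$ when $U=U_{1/2}$, because the term added to $U_\lambda$ is minimized at $\lambda=\frac12$.

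### A. The arms

Let $n=2k$ and $m=k$. Each arm has states $\{-2,-1,0,1,2\}$, and we call $-1,0,1$ the *middle* states. Fix an even integer $n_0\in[0,n]$ and probability distributions $\nu^i$ on the middle states such that
$$\sum_i\nu^i(0)=n_0,\qquad\sum_i\nu^i(1)=\sum_i\nu^i(-1)=(n-n_0)/2.$$
Taking all $\nu^i$ equal gives identical arms. Taking point masses gives each arm a distinguished state. The analysis covers both choices.

The transition laws are
$$P^i(x|s,a)=(1-\gamma)\nu^i(x)\quad(x\text{ middle}),\qquad P^i(\pm2|s,a)=\frac{\gamma\pm u(s,a)}2,\tag{3}$$
where
$$u(\pm2,a)=\mp\gamma,\qquad u(1,a)=u(-1,a)=\delta(2a-1),\qquad u(0,a)=0.$$
Two rows with parameters $u$ and $u'$ are at distance $|u-u'|/2$, so Assumption 1 holds.

Passive rewards are zero. With $\eta=\delta/(1+\gamma)<\frac12$, the active rewards in states $-2,\dots,2$ are
$$0,\qquad\frac{1-2\eta}3,\qquad\frac12,\qquad\frac{2-\eta}3,\qquad1.$$

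Let $H_\lambda=h_\lambda(2)-h_\lambda(-2)$. Subtracting the optimality equations at $\pm2$ gives $(1+\gamma)H_\lambda=(1-\lambda)^+-(-\lambda)^+$. Moreover,
$$\Delta_\lambda(s)=r(s,1)-\lambda+\tfrac12\big(u(s,1)-u(s,0)\big)H_\lambda.\tag{4}$$
This is strictly decreasing in $\lambda$. Thus the arms are indexable, and the indices of $-2,\dots,2$ are $0,\frac13,\frac12,\frac23,1$. Also, $\Delta_{1/2}(0)=0$, and $|\Delta_{1/2}(s)|\in[\frac16,\frac12]$ for $s\ne0$.

**Remark 3.** Start from the joint states $(2,\dots,2)$ and $(-2,\dots,-2)$. The two next-state laws overlap only where all arms are in middle states, an event of probability $(1-\gamma)^n$. Hence the joint ergodicity coefficient equals $1-(1-\gamma)^n$. In particular, the bounds of [3] are exponential in $n$ on these instances, even for $\kappa\le1$.

### B. Reduction to a scalar recursion

Let $N_s$ be the number of arms in state $s$, and define
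$$Y=N_2-N_{-2},\qquad Z=Y+N_1-N_{-1},\qquad M=N_{-1}+N_0+N_1.$$

We first check that $U=U_{1/2}$. Consider the unconstrained rule that activates positive states, rests negative states, and tosses a fair coin in state $0$. It is optimal at price $\frac12$. In stationarity, $\mathbb E[N_1-N_{-1}]=0$ and $\mathbb EY=-\gamma\,\mathbb EY$, so $\mathbb EZ=0$ and the rule activates $k$ arms on average. Its reward is therefore $U_{1/2}$, and it is at most $U_\lambda$ for every $\lambda$.

Write $\ell=\ell_{1/2}$. Under $\boldsymbol\mu$, exactly $(|Z|-N_0)^+/2$ arms are passive in a positive state or active in a negative state. Hence
$$\tfrac1{12}(|Z|-N_0)^+\le\ell\le\tfrac14(|Z|-N_0)^+.\tag{5}$$

Next, the numbers $2a^i-1$ sum to zero. Under $\boldsymbol\mu$, their sum over arms in middle states is $-\operatorname{clip}(Y,M)$, and their sum over arms in state $0$ is $-\operatorname{clip}(Z,N_0)$. Therefore the *amplitude* $W=|\sum_iu(s^i,a^i)|$ is
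$$W=\big|\gamma Y+\delta\operatorname{clip}(Y,M)-\delta\operatorname{clip}(Z,N_0)\big|.\tag{6}$$

Let $\bar M=(1-\gamma)n$ and $b=(1-\gamma)n_0$. For $w\ge0$, define the nondecreasing function
$$F(w)=\gamma w+\delta\min\{w,\bar M\}-\delta\min\{w,b\}.$$

**Lemma 5.** *Let the arms move independently according to (3), with arbitrary parameters $u^i\in[-\gamma,\gamma]$, and let $W=|\sum_iu^i|$. Let $W'$ and $\ell'$ be the amplitude and the loss under $\boldsymbol\mu$ in the new state. Then*
$$\tfrac1{12}(W-b)\le\mathbb E\ell'\le\tfrac14(W+\sqrt n).\tag{7}$$
*Moreover, there is a centered variable $\zeta$ with $\mathbb Ee^{y\zeta}\le e^{2ny^2}$ for all real $y$ such that, for each $x>0$, the following hold together with probability at least $1-8e^{-x^2/(2n)}$:*

1. *$|W'-F(W)|\le4x$;*
2. *$\ell'=0$ if $W\le b-3x$;*
3. *$W'=F(W)+\zeta$ if $b+3x\le W\le\bar M-2x$.*

*Proof.* Choose $\varsigma\in\{\pm1\}$ with $\varsigma\sum_iu^i=W$. The variables $\varsigma Y'$, $N_1'-N_{-1}'$, $M'$ and $N_0'$ have means $W$, $0$, $\bar M$ and $b$. Each of them, and also $Z'$, is a sum of $n$ independent terms in $[-1,1]$. Thus (7) follows from (5), $\mathbb E[\varsigma Z']=W$ and $\operatorname{Var}(Z')\le n$.

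By Hoeffding's inequality, all four variables are within $x$ of their means with the stated probability. On this event, item 1 follows from (6), because clip is 1-Lipschitz in the maximum norm. Item 2 follows from $|Z'|\le W+2x\le N_0'$.

In the case of item 3, we have $0\le\varsigma Y'\le M'$ and $\min\{\varsigma Y',\varsigma Z'\}\ge N_0'$. Hence $W'=\kappa\varsigma Y'-\delta N_0'$, and we take $\zeta=\kappa(\varsigma Y'-W)-\delta(N_0'-b)$. This is a sum of $n$ independent centered terms, each with a range of length at most $4$. Hoeffding's lemma gives the moment bound. ∎

On $[b,\bar M]$, the map $F$ has slope exactly $\kappa$. Thus the examples attain the growth rate in Lemma 2. We need three consequences.

**Lemma 6.** *There is a constant $\tau_0$ such that, if $\tau\ge\tau_0$, some example, with $\delta$ possibly decreased, has $\operatorname{span}(\boldsymbol V)\ge ck\,\Gamma(c)$.*

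**Lemma 7.** *There is a constant $\tau_0$ such that, if $\tau\ge\tau_0$, some example, with $\delta$ possibly decreased, has $U-J\ge c\sqrt{k\tau}$.*

See Appendices C and D for the proofs. In both statements, $\tau$ and $\Gamma$ refer to the original parameters.

For the third consequence, fix $\gamma$ and $\delta$ with $\varepsilon=\kappa-1>0$, and note that $\varepsilon<\delta$ and $\gamma>\frac12$. Given $\omega\in(\frac{1-\gamma}2,1-\gamma)$, put $\bar b=\varepsilon\omega/\delta<\omega$, and choose $n_0$ so that $\bar bn\le b\le\bar bn+2$. Then $|F(nx)-nf(x)|\le2$, where $f$ is the continuous increasing function given by
$$f(x)-x=\begin{cases}-(1-\gamma)x,&0\le x\le\bar b,\\ \varepsilon(x-\omega),&\bar b\le x\le1-\gamma,\\ (1-\gamma)(\omega^+-x),&x\ge1-\gamma,\end{cases}\qquad \omega^+=\delta-\frac{\varepsilon\omega}{1-\gamma}.\tag{8}$$
The iterates of $f$ converge to $0$ from below $\omega$, and to $\omega^+$ from above $\omega$. The second limit corresponds to an oscillation in which $Y$ changes sign at every step.

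**Lemma 8.** *There are $\omega$ and $c_1>0$, depending only on $\gamma$ and $\delta$, such that the following hold for all large $n$.*

1. *From any state in $\mathcal A=\{W\le b/2\}$, the next state is in $\mathcal A$ and has zero loss, except with probability $8e^{-c_1n}$.*
2. *$U-J\le e^{-c_1n/4}$.*

See Appendix E for the proof.

### C. Obtaining the lower bounds

*Proof of Theorem 2.* First consider arms whose states are drawn uniformly from $\{0,1\}$ at every step. With $n$ such arms and $r(s,a)=s$, we have $L=1$ and $\operatorname{span}(\boldsymbol V)=n$. With $2k$ such arms, $m=k$ and $r(s,a)=sa$, we have $U=U_{1/2}=k$ and
$$J=\mathbb E\min\{\operatorname{Bin}(2k,\tfrac12),k\}\le k-c\sqrt k.$$
These examples prove the theorem when $\tau\le\tau_0$, since $\Gamma(c)$ is then bounded. They also supply the term $n$ in the span for every $\tau$.

For $\tau\ge\tau_0$, use Lemmas 6 and 7, together with $L\ge\operatorname{span}(\boldsymbol V)/(2k)$ for a system of $2k$ arms. ∎

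*Proof of Theorem 4.* Here the constants depend on $\gamma$ and $\delta$. Take the example of Lemma 8 with point masses $\nu^i$, and fix $\beta>0$ with $\omega+3\beta<1-\gamma$.

Add to each arm an initial state $*$, which is never entered again. Its rewards are $r(*,a)=a/2$. Its transitions are given by (3) with
$$u^i(*,a)=-(\omega+\beta)+2\beta\theta^i(2a-1),$$
where the unknown parameters $\theta^i$ are independent and uniform on $\{\pm1\}$.

Since $|u^i(*,a)|<1-\gamma<\gamma$ and $2\beta<1-\gamma<\delta$, Assumption 1 still holds. By (4), $\Delta^i_\lambda(*)=\frac12-\lambda+2\beta\theta^iH_\lambda$. As $\beta<\frac1{12}$, this is strictly decreasing, so Assumption 2 holds. The index of $*$ lies in $(\frac12,1)$ if $\theta^i=1$ and in $(0,\frac12)$ if $\theta^i=-1$. The other indices, $U$ and $J$ are unchanged, so Lemma 8 gives item 1.

*The informed policy.* At time 1, the number of arms with $2a^i-1\ne\theta^i$ is $\big||\{i:\theta^i=1\}|-k\big|$. This is at most $n/8$ except with probability $e^{-cn}$, and then $W_1\le(\omega-\beta/2)n$.

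By Lemma 5 and (8), the chain enters $\mathcal A$ within a bounded number of steps, except with probability $e^{-cn}$. By Lemma 8, its expected total loss is at most $Cn+nT(e^{-cn}+8Te^{-c_1n})$. Item 2 follows from (2) and $J\le U$.

*The learner.* Its first action is independent of $(\theta^i)$. Condition on this action and average over the parameters. The arms then move independently according to (3) with $u^i=-(\omega+\beta)$, so Lemma 5 applies with $W=(\omega+\beta)n$. From time 2 on, all models in the support prescribe the same actions.

By (8), $f(\omega+\beta)=\omega+\beta+\varepsilon\beta$. Apply item 1 of Lemma 5 with $x=\varepsilon\beta n/8$. It shows that the inequality $W\ge(\omega+\beta)n$ is preserved at each step, except with probability $8e^{-cn}$.

Suppose that $8Te^{-cn}\le\frac12$. Since $b\le\omega n$, (7) shows that the expected loss is at least $\beta n/24$ at each of the times $2,\dots,T$. By (2),
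$$\mathcal R(T)\ge(T-1)\frac{\beta n}{24}-T(U-J)-\frac n{1-\gamma},$$
which proves item 3. ∎

## VI. Discussion

### A. Comparison with the optimal policy

The threshold is a property of the index policy. If one copy of the system imitates the actions of the other, then $\mathbb ED_t\le\gamma^tD_0$. Hence the optimal differential value function is $1/(1-\gamma)$-Lipschitz for every $\gamma<1$, as in [5], [6].

Moreover, for the identical arms of Lemma 7 with $n=2k$, the policy of [12] is within $O(\sqrt n)$ of $U$. When $\tau$ is large, the gap $c\sqrt{k\tau}$ is therefore also a gap to the optimal policy. In particular, asymptotic optimality of the Whittle index policy is guaranteed for $\kappa<1$ and can fail at $\kappa=1$.

### B. Other priority policies

Lemmas 2–4 use only that the pairs $(i,s)$ are ranked in a fixed order. Thus the bounds on $L$ and $\operatorname{span}(\boldsymbol V)$ in Theorem 1 also hold for the myopic policy and for the priority policies of [9], with ties broken by label.

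### C. Scope of the results

The results are worst-case statements, and a particular model with $\kappa>1$ may well be scalable. Assumption 1 is a one-step condition, which excludes, for example, rested bandits. We have not determined the constant in the exponent of $\Gamma$, and we do not claim that the powers of $n$ in Theorem 3 are optimal. Theorem 4 concerns index-based learners only.

## VII. Conclusion

We determined the worst-case Lipschitz constant, span and relaxation gap of the Whittle index policy in terms of two single-arm coefficients. All three change their scaling at $\gamma+\delta=1$. Below this threshold, the arms are indexable, the policy is asymptotically optimal, and it can be learned with scalable regret, with no assumption on the joint system. Above it, the policy can remember a single decision for a time that is exponential in $\min\{m,n-m\}$, even though each arm on its own forgets its state at a geometric rate.

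## Appendix

### A. Bound on the total disagreement (Lemma 3)

We construct a Lyapunov function for $D_t$. Let
$$x_0=\frac{(\kappa-1)^+}{\gamma\delta},\qquad z=(1-x_0)\Big(1-\frac1{2k}\Big),\qquad x=1-z,\qquad\psi=1-\kappa+\gamma\delta x.$$
The identity $\gamma\delta-(\kappa-1)=(1-\gamma)(1-\delta)$ gives $x_0<1$, so $\frac1{2k}\le x<1$.

If $\kappa\le1$, then $\psi=1-\kappa+\gamma\delta/(2k)$. If $\kappa>1$, then $\psi=(1-\gamma)(1-\delta)/(2k)$. In both cases, the same identity yields
$$\psi\ge\frac{(1-\gamma)^2}{2\tau},\qquad\frac1z\le\exp\Big(\frac{(\kappa-1)^+}{(1-\gamma)^2}+\frac1k\Big).\tag{9}$$

Let $D'$ be the next distance from two states at distance $d$. By Lemma 2,
$$\mathbb Ez^{D'}\ge\big[(1-\gamma x)(1-\delta x)\big]^d=(z+x\psi)^d\ge z^d+x\psi\,d\,z^d.$$
Hence $\phi(d)=(1-z^d)/x$ satisfies
$$0\le\phi(d)\le\min\{d,2k\},\qquad \phi(d)-\mathbb E\phi(D')\ge\psi\,d\,z^d.$$
With $A=2/(1-\gamma)$, Lemma 2 also gives $A(d-\mathbb ED')\ge2d-A\min\{d,k\}$.

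Put $B=Az^{-Ak}/\psi$ and $\Phi(d)=Ad+B\phi(d)$. We claim that $\Phi(d)-\mathbb E\Phi(D')\ge d$. For $d\ge Ak$, the linear part alone gives this. For $d<Ak$, the second part contributes at least $Ad$, which suffices.

Summing over time gives $\sum_t\mathbb ED_t\le\Phi(D_0)$. By (9), $B\le C\,\Gamma(C)$. ∎

### B. Bound on the variance (Lemma 4)

If $k=m$, call an arm *marked* when it is active or counted by $N$. Otherwise, call it marked when it is passive or not counted by $N$. Let $p_i$ be the stationary probability that arm $i$ is marked. Then $\sum_ip_i\le2k+\frac12$.

Let $f_t=\boldsymbol P^tN$. Draw $\boldsymbol S\sim\boldsymbol\xi$, and let $\boldsymbol X$ be its successor. Let $\boldsymbol X^{(i)}$ be $\boldsymbol X$ with coordinate $i$ redrawn independently given $\boldsymbol S$. Both $\boldsymbol X$ and $\boldsymbol X^{(i)}$ have law $\boldsymbol\xi$. The law of total variance and the Efron–Stein inequality [20] give
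$$\operatorname{Var}_{\boldsymbol\xi}(N)=\sum_{t\ge0}\mathbb E\operatorname{Var}\big(f_t(\boldsymbol X)\mid\boldsymbol S\big)\le\frac12\sum_i\mathbb E\sum_{t\ge0}\big(f_t(\boldsymbol X)-f_t(\boldsymbol X^{(i)})\big)^2.\tag{10}$$

Fix $i$ and run the coupling from $(\boldsymbol X,\boldsymbol X^{(i)})$. Let $\sigma\ge0$ be the first time at which the copies agree or arm $i$ is marked in one of them. Before $\sigma$, arm $i$ has the same action in both copies. Hence the other arms also have the same actions and move together, and the two values of $N$ are equal. In particular, $D_\sigma\le1$.

Let $q_u=\mathbb P(\sigma=u,\ D_u=1\mid\boldsymbol X,\boldsymbol X^{(i)})$. Applying Lemma 2 from time $\sigma$ gives
$$|f_t(\boldsymbol X)-f_t(\boldsymbol X^{(i)})|\le\sum_{u\le t}q_u\kappa^{t-u}.$$
By Young's inequality, the sum of the squares over $t$ is at most $(\sum_uq_u)^2/(1-\kappa^2)$.

Arm $i$ coalesces with probability at least $1-\gamma$ at each step, so $\sum_{v\ge u}q_v\le\gamma^u$. Each copy is stationary, so $\mathbb Eq_u\le2p_i$. Therefore
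$$\mathbb E\Big(\sum_uq_u\Big)^2\le2\,\mathbb E\sum_uq_u\sum_{v\ge u}q_v\le2\sum_u\gamma^u\,\mathbb Eq_u\le\frac{4p_i}{1-\gamma}.$$
Substituting this in (10) proves the lemma. ∎

### C. Lower bound on the span (Lemma 6)

*1) A preliminary result.* The following variant of Kingman's bound [21] retains the diffusive time scale.

**Lemma 9.** *Let $X_0=0$ and $X_{t+1}=(X_t-\rho+\zeta_{t+1})^+$. Suppose that, conditionally on the past, $\zeta_{t+1}$ is centered and $\mathbb Ee^{y\zeta_{t+1}}\le e^{y^2\sigma^2/2}$ for all real $y$. Then, for $d>0$,*
$$\mathbb P\Big(\max_{t\le T}X_t>d\Big)\le\begin{cases}T\,(\sigma^2/d^2)\,e^{-2\rho d/(3\sigma^2)},&\rho\ge0,\\ T\,(\sigma^2/d^2+|\rho|/d),&\rho\le0.\end{cases}$$

*Proof.* For $\rho\ne0$, let $y=2\rho/\sigma^2$ and $\Phi(x)=e^{yx}-1-yx$. This function is nonnegative, vanishes at $0$, and increases on $[0,\infty)$. Conditionally on the past,
$$\mathbb E\Phi(X_{t+1})\le\mathbb E\Phi(X_t-\rho+\zeta_{t+1})\le\Phi(X_t)+y^2\sigma^2/2.$$
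By optional stopping, the probability is at most $Ty^2\sigma^2/(2\Phi(d))$.

For $y>0$, Jensen's inequality gives
$$\Phi(d)=(yd)^2\int_0^1(1-v)e^{ydv}\,dv\ge\tfrac12(yd)^2e^{yd/3}.$$
For $y<0$, the inequality $e^{-v}\ge(2-v)/(2+v)$ for $v\ge0$ gives $\Phi(d)\ge(yd)^2/(2+|y|d)$. For $\rho=0$, use $\Phi(x)=x^2$. ∎

*2) Choice of parameters.* Let $d=\bar M/20$. If $\kappa\le1$, put $\varepsilon=\kappa-1$.

If $\kappa>1$, put $\varepsilon=\min\{\kappa-1,(1-\gamma)/15\}$, and replace it by $0$ if $\varepsilon d<\frac15$. Then decrease $\delta$ to $1-\gamma+\varepsilon$. This leaves $\tau=k$ unchanged, and $\varepsilon k\ge c(\kappa-1)k-C$. It therefore suffices to prove the lemma for the new parameters, for which $\kappa=1+\varepsilon$.

We now choose $n_0$ and a drift $\rho$:

- If $\varepsilon\le0$, take $n_0=0$ and $\rho=20\varepsilon d$.
- If $\varepsilon>0$, take $\rho=\varepsilon d$, and choose $n_0$ with $5\varepsilon d\le\delta b\le15\varepsilon d$. This is possible because the interval has length at least $2$.

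In both cases $b\le d$, and $F(w)=w+\varepsilon w-\delta b$ on $[2d,19d]$. Taking $\tau_0\ge19$ ensures that $\kappa\ge18/19$. It follows that
$$F(w)\le w-\rho\ \text{ on }[2d,4d],\qquad F(w)\ge w+\rho\ \text{ on }[16d,19d],$$
and that $F(2d)\le2d$ and $F(19d)\ge18d$.

*3) Two long-lived regimes.* Apply Lemma 5 with $x=d/4$ at each step, and call the step *good* if its three conclusions hold.

Start first with $k$ arms in each of the states $\pm2$, so that $W=0$. On a good step, $W\le2d$ implies $W'\le3d$, and $W\in[2d,4d]$ implies $W'\le W-\rho+\zeta$. Thus $(W-3d)^+$ is dominated by the process of Lemma 9 with $\sigma^2=4n$, until $W$ exceeds $4d$ or a step is not good.

Start next with all arms in state $2$. Then $W=\gamma n\ge17d$, because $\gamma\ge\kappa/2\ge9/19$. On a good step, $W\ge19d$ implies $W'\ge17d$, and $W\in[16d,19d]$ implies $W'\ge W+\rho+\zeta$. Thus $(17d-W)^+$ is dominated in the same way, with noise $-\zeta$, until $W$ falls below $16d$ or a step is not good.

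By Lemma 9, the probability that the first chain leaves $\{W\le4d\}$ within $T$ steps is at most
$$T\Big[\frac{4n}{d^2}\,e^{-\varepsilon^+d^2/(6n)}+20(-\varepsilon)^++8e^{-d^2/(32n)}\Big]\le\frac{CT}{\Gamma(c)}.$$
The same bound holds for the second chain and the set $\{W\ge16d\}$. Choose $T=\lfloor c'\,\Gamma(c)\rfloor$, with $c'$ so small that this bound is at most $p=(1-\gamma_0)/1000$.

By (7), at each of the times $2,\dots,T+1$, the first chain has expected loss at most $d+(pn+\sqrt n)/4$. The second has expected loss at least $(1-p)\,5d/4$. Since $pn\le d/50$ and $n\ge2\tau_0$, these differ by at least $d/5$ when $\tau_0$ is large.

By (2), the expected total rewards of the two chains differ by at least $Td/5-Cn$. By (1), they differ by at most $2\operatorname{span}(\boldsymbol V)$. The lemma follows for large $\tau_0$. ∎

### D. Lower bound on the gap (Lemma 7)

If $\kappa>1$, decrease $\delta$ to $1-\gamma$, which leaves $\tau$ unchanged. We may thus assume that $\frac12\le\kappa\le1$, and hence that $\gamma\ge\frac14$. Take $n_0=0$, so that $W=\gamma|Y|+\delta\min\{|Y|,M\}$. We work in stationarity.

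Fix an even $C^3$ function $\chi$ that equals $x^2$ for $|x|\le1$ and is constant for $|x|\ge2$. Let $\Phi(y)=\chi(y/B)$, where $B=\alpha\sqrt{n\tau}$ and $0<\alpha\le(1-\gamma_0)/8$. Then $B\le\bar M/8$. The constants $C$ below do not depend on $\alpha$.

Except with probability $e^{-cn}$, we have $M\ge\bar M/2\ge4B$. On this event there are two cases:

- If $|Y|\le M$, then $W=\kappa|Y|$. Since $x\chi'(x)$ is bounded, $|\Phi(W)-\Phi(Y)|\le C(1-\kappa)$.
- If $|Y|>M$, then $W\ge\kappa M\ge2B$, so $\Phi(W)=\Phi(Y)$.

Given the current state, the next value $Y'$ is a sum of $n$ independent bounded terms. It has mean $\pm W$, variance $v\in[\gamma(1-\gamma)n,\,n]$, and third absolute central moment at most $Cn^{3/2}$. By Taylor's theorem,
$$\mathbb E[\Phi(Y')\mid\boldsymbol S]\ge\Phi(W)+\tfrac12\Phi''(W)\,v-Cn^{3/2}/B^3.$$
Here $\Phi''(W)=2/B^2$ if $W\le B$, and $\Phi''\ge-C/B^2$ everywhere.

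Take expectations, use $\mathbb E\Phi(Y')=\mathbb E\Phi(Y)$, and multiply by $B^2/n=\alpha^2\tau$. Since $(1-\kappa)\tau\le1$, we obtain
$$\gamma(1-\gamma)\,\mathbb P(W\le B)\le C\,\mathbb P(W>B)+C\alpha^2+\frac C{\alpha\sqrt\tau}+Cne^{-cn}.$$
Choosing $\alpha$ small and then $\tau_0$ large gives $\mathbb P(W>B)\ge c$. By (7),
$$U-J=\mathbb E\ell\ge\tfrac1{12}\mathbb EW\ge c\sqrt{k\tau}.\qquad∎$$

### E. The stationary regime above the threshold (Lemma 8)

*1) Leaving $\mathcal A$.* On $\mathcal A$ we have $F(W)=\gamma W$. Apply Lemma 5 with $x=(1-\gamma)b/8$. Its first two conclusions give $W'\le b/2$ and $\ell'=0$. Since $b\ge\varepsilon(1-\gamma)n/(2\delta)$, item 1 holds with
$$c_1=\frac{\varepsilon^2(1-\gamma)^4}{512\,\delta^2}.$$
This constant does not depend on $\omega$.

*2) Entering $\mathcal A$.* Let $\upsilon=c_1(1-\gamma)/2$. By (8), $\omega^+\to1-\gamma$ as $\omega\uparrow1-\gamma$. We may therefore fix $\omega$ and $\omega'$ such that
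$$(1-\upsilon)\omega^+<\omega'<\omega.$$
By Lemma 5, over any fixed number of steps and to within any fixed tolerance, $W/n$ follows the iterates of $f$ except with exponentially small probability, uniformly in the initial state. We reach $\mathcal A$ in three stages.

First, the iterates of $f$ started from $1$ decrease to $\omega^+$, and $f$ is increasing. Hence, after a bounded number of steps, $(1-\upsilon)W\le\omega'n$ with probability $1-o(1)$.

Second, compare the next step with a modified step in which arm $i$ moves according to $(1-\upsilon)P^i(\cdot|s^i,a^i)+\upsilon\nu^i$. The density of the modified joint law with respect to the true one is at most
$$\Big(1+\frac\upsilon{1-\gamma}\Big)^n\le e^{c_1n/2}.$$
Under the modified law, the four variables in the proof of Lemma 5 have means $w=(1-\upsilon)W$, $0$, $\tilde M$ and $\tilde b$, where $\tilde M\ge\bar M$ and $b\le\tilde b\le\tilde M$. By Hoeffding's inequality and (6), with probability $1-o(1)$, the amplitude $W'$ is within $o(n)$ of
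$$\gamma w+\delta\min\{w,\tilde M\}-\delta\min\{w,\tilde b\}\le F(w)\le nf(\omega')+2.$$
Here we used $w\le\omega'n\le\bar M$. Since $f(\omega')<\omega'$, the event $W'\le\omega'n$ has modified probability at least $\frac12$. Its true probability is therefore at least $\frac12e^{-c_1n/2}$.

Third, from $W\le\omega'n$, the chain is in $\mathcal A$ after a bounded number of further steps with probability $1-o(1)$.

Thus there is a $K$, independent of $n$, such that $\boldsymbol P^K(\boldsymbol s,\mathcal A)\ge\frac14e^{-c_1n/2}$ for all $\boldsymbol s$ and all large $n$.

*3) Balancing the two rates.* In stationarity,
$$\tfrac14e^{-c_1n/2}\,\boldsymbol\xi(\mathcal A^c)\le\mathbb P(\boldsymbol S_0\notin\mathcal A,\ \boldsymbol S_K\in\mathcal A)=\mathbb P(\boldsymbol S_0\in\mathcal A,\ \boldsymbol S_K\notin\mathcal A)\le8Ke^{-c_1n}.$$
Hence $\boldsymbol\xi(\mathcal A^c)\le32Ke^{-c_1n/2}$. By item 1, for all large $n$,
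$$U-J=\mathbb E_{\boldsymbol\xi}[\ell]\le n\big(\boldsymbol\xi(\mathcal A^c)+8e^{-c_1n}\big)\le e^{-c_1n/4}.\qquad∎$$
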